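\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The best Choquet regularizer for reinforcement learning}
\author{Claude}
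\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{HWZ} introduced Choquet regularizers as an alternative to entropy in continuous-time reinforcement learning (RL), and asked which of them makes learning most efficient. We answer this question with regret as the criterion. We consider diffusions with unknown drift and controlled volatility, which are either linear--quadratic (LQ) or nonlinear and nonparametric in the state. For each regularizer we find the exact local asymptotic minimax regret, optimized over estimators and temperature rules. Its worst-case ratio to the regret of the best unrestricted learner equals $e(h)^{-1/2}$, where $e(h)$ is an explicit index of the distortion function $h$. The best regularizers are precisely the inter-ES differences, with ratio $\sqrt2$. The ratio is infinite for entropy, and for Gaussian, uniform and exponential exploration in general. In a model with a noiseless action and a fixed sampling frequency, the regularizer also determines the rate: regret is of order $\log N$ for inter-ES differences and $N^{1/3}$ for entropy, and every exponent in between occurs.
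\end{abstract}

\noindent\textsc{Keywords}: Reinforcement learning, Choquet integrals, continuous time, minimax regret, inter-ES difference, optimal design.

\section{Introduction}

An agent in reinforcement learning (RL) has to take actions that it believes to be suboptimal in order to find out whether its beliefs are right. In the continuous-time framework of \citet{WZZ}, this is arranged by randomizing the action and rewarding its entropy, which leads to Gaussian exploration in linear--quadratic (LQ) problems. \citet{HWZ} replace entropy with a Choquet regularizer $\Phi_h$, indexed by a concave distortion function $h$. They show that every location--scale family with finite variance is the optimal sampler for some $h$. \citet{GHW} apply this approach to portfolio selection.

Regularization can thus justify any sampler, and \citet{HWZ} end by asking for the ``best Choquet regularizer'' for learning. The regularized control problem cannot decide this, because its model is known and exploration earns nothing there except the bonus. When the model is unknown, there are two precise questions:
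\begin{enumerate}
\item What is the smallest regret attainable with a given regularizer?
\item Which regularizer comes closest, across all models, to the best possible learner?
\end{enumerate}

We answer both for diffusions with a state of any dimension, a scalar action, unknown drift and controlled volatility. The models are LQ in the action. In the state they are either LQ or periodic, and in the second case the unknown drift is an infinite-dimensional parameter. A learner using $\Phi_h$ may estimate the optimal action by any consistent method, and may choose its temperature as any function of the past. Theorem \ref{th:formula} shows that the local minimax regret of such learners over $N$ episodes is $(c_h+o(1))\sqrt N$, and gives $c_h$. With $c_*$ denoting the constant for unrestricted learners, Theorem \ref{th:best} states that
\[
\sup_{\text{models}}\ \frac{c_h}{c_*}=\frac1{\sqrt{e(h)}}\ \ge\ \sqrt2 .
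\]
To compute $e(h)$, take the largest share of $\int_0^1(h')^2$ carried by one increasing affine piece of $h$, do the same for decreasing pieces, and keep the smaller number. The value $\sqrt2$ is attained exactly by the inter-ES differences, the variability measures built from Expected Shortfall (ES) that are studied by \citet{BFWW}. For entropy the ratio is infinite. Theorem \ref{th:rate} shows that this unbounded loss can become a loss in the exponent of $N$ when the volatility vanishes at some action.

The mechanism is as follows. The cost of a sampler depends only on its mean and variance, but the information it produces depends on the noise at the sampled actions. A sampler with an atom can be scaled so that the atom lands on a quiet action. A sampler with a density cannot be aimed in this way.

The regret analyses closest to ours fix the sampler. Up to logarithms, \citet{STZ} obtain regret $\sqrt N$ for entropy-regularized LQ learning with constant volatility, and \citet{HJZ} obtain $N^{3/4}$ for a model-free Gaussian algorithm with controlled volatility and a scalar state. In discrete time with additive noise, \citet{SF} show that Gaussian exploration attains the optimal order, and \citet{WJ} find the exact asymptotics of one such algorithm. \citet{CHB} and \citet{WPCH} optimize the exploration signal within an approximate model of regret. For recent work on sharp constants in adaptive control, see also \citet{Jia} and \citet{IET}. We know of no earlier result that determines the minimax regret as a function of the regularizer. That dependence is our subject, and $c_*$ serves as its benchmark.

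Several ideas are borrowed. Conditioning on future observations in a Bayesian regret bound appears in \citet{ZS}, and our information inequality is a posterior form of the van Trees inequality \citep{GL}. Exploring first and committing afterwards is advocated by \citet{CHB}. The static problem behind $c_h$ is a linear optimal design problem \citep{Puk}. In bandit problems, the value of quiet but suboptimal actions is stressed by \citet{KK}, and limitations of Boltzmann exploration are proved by \citet{CGLN}.

Section \ref{sec:2} defines the index $e(h)$. Section \ref{sec:3} formulates the learning problem and states the main results. Section \ref{sec:4} deduces the ranking of regularizers from the regret formula, which is proved in Section \ref{sec:5}. Section \ref{sec:6} treats vanishing volatility, and Section \ref{sec:7} discusses what remains open.

\section{Choquet regularizers and their samplers}\label{sec:2}

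Let $\mathcal H$ be the set of continuous concave $h:[0,1]\to\R$ with $h(0)=h(1)=0$ and $0<\|h'\|_2<\infty$. For a distribution $\Pi$ with finite variance and quantile function $Q_\Pi$, the Choquet regularizer is
\[
\Phi_h(\Pi)=\int_\R h\big(\Pi([x,\infty))\big)\,\d x=\int_0^1Q_\Pi(p)h'(1-p)\,\d p ;
\]
see Lemma 2 of \citet{HWZ}. Put $Z_h(p)=h'(1-p)/\|h'\|_2$. As a random variable on $(0,1)$, it has mean $0$ and variance $1$.

Suppose an agent values the action $u$ at $-\frac n2(u-m)^2$, with $n>0$, and adds the bonus $\lambda\Phi_h$ at temperature $\lambda\ge0$. Maximizing separately for each $p$ gives the optimal quantile function
\begin{equation}\label{eq:sampler}
Q(p)=m+sZ_h(p),\qquad s=\lambda\|h'\|_2/n .
\end{equation}
This is the policy in Theorem 2 of \citet{HWZ}. Every standardized distribution is the law of some $Z_h$, so ranking Choquet regularizers amounts to ranking all location--scale samplers with finite variance. In particular, entropy gives $\mathrm N(m,\lambda/n)$. As $\lambda$ varies, this is the family \eqref{eq:sampler} with Gaussian $Z_h$.

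\begin{definition}
Let $\nu_h(E)=\int_0^1Z_h^2\id_{\{Z_h\in E\}}\,\d p$, the share of the variance of $Z_h$ that comes from values in $E$. Set
\[
e_+(h)=\max_{z>0}\nu_h(\{z\}),\qquad e_-(h)=\max_{z<0}\nu_h(\{z\}),\qquad e(h)=e_+(h)\wedge e_-(h).
\]
For a nonempty finite $\cS\subset\mathcal H$, set $e(\cS)=\max_{h\in\cS}e_+(h)\wedge\max_{h\in\cS}e_-(h)$.
\end{definition}

Atoms of $Z_h$ correspond to affine pieces of $h$, which gives the description in the introduction. For $\alpha\in[1/2,1)$, the \emph{inter-ES difference} is
\[
\mathrm{IER}_\alpha(\Pi)=\frac1{1-\alpha}\Big(\int_\alpha^1Q_\Pi(p)\,\d p-\int_0^{1-\alpha}Q_\Pi(p)\,\d p\Big).
\]
Its sampler is symmetric and has at most three points. The case $\alpha=1/2$ is twice the mean--median deviation.

\begin{proposition}\label{prop:half}
For $h\in\mathcal H$ we have $e(h)\le1/2$. Equality holds if and only if $\Phi_h$ is a positive multiple of an inter-ES difference.
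\end{proposition}
\begin{proof}
The bound holds because $\nu_h$ is a probability measure. Equality means that $Z_h$ takes exactly two nonzero values $z_1>0>z_2$, with probabilities satisfying $p_1z_1^2=p_2z_2^2=1/2$. Since $p_1z_1+p_2z_2=0$, this holds exactly when $z_2=-z_1$ and $p_1=p_2$. Take $\alpha=1-p_1$.
\end{proof}

\begin{example}\label{ex:list}
For the other regularizers of \citet{HWZ} we have the following values.
\begin{enumerate}[(i)]
\item The function $h_\epsilon(p)=p\wedge\epsilon-\epsilon p$ gives a multiple of ES minus the mean, and bang--bang exploration. Here $e_+=1-\epsilon$ and $e_-=\epsilon$. The asymmetric Wasserstein regularizers are of this form.
\item For $\epsilon$-greedy exploration on $\{-n,\dots,n\}$, we have $e_\pm=3n/((n+1)(2n+1))$.
\item The Gini mean difference, the cumulative residual entropy and the Gaussian regularizer give uniform, exponential and Gaussian samplers. Here $e_\pm=0$.
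\end{enumerate}
\end{example}

We also need a quantitative version of $e_\pm$. For $0<\kappa\le1/2$, let
\[
q_\pm(\kappa)=\sup_{s>0}\nu_h\{z:|sz\mp1|\le\kappa\}.
\]
We write $\asymp$ for equality up to positive constant factors.

\begin{lemma}\label{lem:q}
Let $0<\kappa\le\kappa'\le1/2$.
\begin{enumerate}[(i)]
\item We have $0<q_\pm(\kappa')\le3(\kappa'/\kappa)q_\pm(\kappa)$, and $q_\pm(\kappa)\downarrow e_\pm(h)$ as $\kappa\downarrow0$.
\item For every $s\ge0$, $\ \int_{\{|sz\mp1|\le1/2\}}\min\{1,\kappa^2(sz\mp1)^{-2}\}\,\nu_h(\d z)\le6q_\pm(\kappa)$.
\item If $Z_h$ has a density $\phi$ with $\sup_z|z|^3\phi(z)<\infty$, then $q_\pm(\kappa)\asymp\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both half-lines have positive $\nu_h$-mass. In the variable $\log|z|$, the sets defining $q_\pm(\kappa)$ are all the closed intervals of length $\log\frac{1+\kappa}{1-\kappa}\in[2\kappa,3\kappa]$. Covering a long interval by short ones gives the inequality in (i). For a finite measure on the line, the supremum of the masses of short intervals tends to the largest atom, which gives the limit.

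By (i), the integral in (ii) is
\[
\int_0^1\nu_h\big\{|sz\mp1|\le(\kappa/\sqrt y)\wedge\tfrac12\big\}\,\d y\le3q_\pm(\kappa)\int_0^1y^{-1/2}\,\d y .
\]
In (iii), $\nu_h$ has a bounded density in the variable $\log|z|$. This gives the upper bound, and (i) gives the lower bound.
\end{proof}

\section{Learning with Choquet regularizers}\label{sec:3}

\subsection{The models}

The state $x$ lies in $\R^d$ and the action $u$ in $\R$. The drift and the volatility are
\[
b_\theta(x,u)=a(x)+Bu\in\R^d,\qquad \xi(x,u)=C(x)+D(x)u\in\R^{d\times d'},
\]
and we write $\Xi=\xi\xi^\top$. The reward $r(x,u)$ is quadratic in $u$, and the discount rate is $\rho>0$. The functions $r$ and $\xi$ are known, while $\theta=(a,B)$ is unknown. We treat two types of model together.
\begin{itemize}
\item[(L)] \emph{LQ models.} The functions $a$ and $C$ are affine, $D$ is constant, and $r$ is a quadratic polynomial in $(x,u)$. Let $\omega(x)=\sqrt{1+|x|^2}$, let $\|\cdot\|$ be any norm on affine functions, and let $\mathcal V$ be the space of polynomials of degree at most two.
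\item[(P)] \emph{Nonparametric models.} All coefficients are $2\pi$-periodic in each coordinate of $x$, and $r,C,D$ are smooth. Write $\HH^j$ and $\|\cdot\|_j$ for the periodic $L^2$-Sobolev spaces and their norms, and put $k=d+1$. Let $\omega=1$, $\|\cdot\|=\|\cdot\|_k$ and $\mathcal V=\HH^{k+2}$.
\end{itemize}
Let $\LL^u_\theta\varphi=b_\theta\cdot\nabla\varphi+\frac12\tr(\Xi\nabla^2\varphi)$. A \emph{model} consists of these data, an initial state $x_0$, and a reference parameter $\theta_0=(a_0,B_0)$ with $a_0$ smooth, subject to two assumptions.
\begin{itemize}
\item[(A1)] The Hamilton--Jacobi--Bellman (HJB) equation at $\theta_0$ has a smooth nonconstant solution $V_0\in\mathcal V$ with a strictly concave Hamiltonian. That is,
\[
\rho V_0(x)-r(x,u)-\LL^u_{\theta_0}V_0(x)=\tfrac12n_0(x)\big(u-u_0(x)\big)^2,\qquad n_0>0 .
\]
Let $\LL_0=\LL^{u_0}_{\theta_0}$, and let $\bar X$ be the diffusion with this generator. In case (L) we also require $\E\int_0^\infty e^{-\rho t}|\bar X_t|^2\,\d t<\infty$ from every initial state.
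\item[(A2)] The matrix $\Xi$ is invertible, and $\Xi^{-1}$ and $\omega\,\partial_u(\Xi^{-1})$ are bounded.
\end{itemize}
In operator norm, $|\partial_u(\Xi^{-1})|\le2|D|\,|\Xi^{-1}|^{3/2}$. Thus (A2) holds if $\Xi\succeq c\,\omega^2\Id$ for some $c>0$, or if $D=0$ and $\Xi\succeq c\,\Id$. In both types of model, $n_0$ is bounded above and away from zero.

As is usual for exact minimax constants, we localize the parameter. Put $\delta_N=N^{-1/8}$ and
\[
\Theta_N=\{(a,B):\|a-a_0\|_*+|B-B_0|\le\delta_N\},
\]
where $\|\cdot\|_*=\|\cdot\|$ in case (L) and $\|\cdot\|_*=\|\cdot\|_{8k}$ in case (P). This radius is much larger than the accuracy $N^{-1/4}$ that a good learner reaches.

\subsection{Learners and regret}

There are $N$ episodes. Their lengths $\tau_1,\dots,\tau_N$ are independent and exponential with rate $\rho$, and are not known in advance. The expected reward of an episode is therefore the usual discounted reward. We place the episodes end to end on $[0,T]$, and reset the state to $x_0$ at the start of each.

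At time $t$ the learner chooses $Q_t\in L^2(0,1)$, the quantile function of its action distribution. It observes the response to each sampled action:
\begin{equation}\label{eq:obs}
Y(\d t,\d p)=b_\theta(X_t,Q_t(p))\,\d t\,\d p+\xi(X_t,Q_t(p))\,W(\d t,\d p),\qquad \d X_t=Y(\d t,(0,1)),
\end{equation}
where $W$ is a $d'$-dimensional white noise on $\R_+\times(0,1)$. Then $X$ follows the exploratory dynamics of \citet{WZZ} and \citet{HWZ}. This representation of randomized control is due to \citet{EM}; see \citet{BT} for its use in RL. Ordinary controls correspond to $Q_t$ constant in $p$. The occupation measure $\mu$ is defined by
\[
\int\psi\,\d\mu=\int_0^T\!\!\int_0^1\psi(X_t,Q_t(p))\,\d p\,\d t ,
\]
and $\mu_j$ denotes the part that comes from episode $j$.

Formally, we use the weak formulation. Under a reference probability $\p_0$, a \emph{learner} is a process $Q$ that is predictable for the filtration $(\mathcal F_t)$ generated by a white noise $W^0$, the resets and an independent random seed. Let $(X,Y)$ solve \eqref{eq:obs} with $(\theta_0,W^0)$, and define $\p_\theta$ on $\mathcal F_T$ by
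\begin{equation}\label{eq:lik}
\log\frac{\d\p_\theta}{\d\p_0}=\iint(b_\theta-b_{\theta_0})^\top\Xi^{-1}\xi\,\d W^0-\frac12\int(b_\theta-b_{\theta_0})^\top\Xi^{-1}(b_\theta-b_{\theta_0})\,\d\mu .
\end{equation}
The learner is \emph{admissible} if, for each $\theta\in\Theta_N$, $\p_\theta$ is a probability and $\E_\theta\int(\omega^2+u^2)\,\d\mu<\infty$. By Girsanov's theorem, \eqref{eq:obs} then holds under $\p_\theta$. The \emph{regret} is
\[
R(\theta)=NV_\theta(x_0)-\E_\theta\int r\,\d\mu ,
\]
where $V_\theta$ is the unregularized optimal value function; see Lemmas \ref{lem:ift} and \ref{lem:episode}.

Fix any sequence $\eta_N\to0$ with $\eta_N/\delta_N\to\infty$. The results do not depend on this choice.

\begin{definition}\label{def:learner}
Let $\cS\subset\mathcal H$ be nonempty and finite. An \emph{$\cS$-learner} is an admissible learner of the form
\[
Q_t=m_t+s_tZ_{h_t},\qquad h_t\in\cS,\quad s_t\ge0,\quad |m_t-u_0(X_t)|\le\eta_N\,\omega(X_t),
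\]
with $h_t,m_t,s_t$ predictable. Let $\cR_N(\cS)$ be the infimum of $\sup_{\theta\in\Theta_N}R(\theta)$ over $\cS$-learners, and let $\cR_N^*$ be the infimum over all admissible learners.
\end{definition}

The main case is $\cS=\{h\}$, where the learner always plays the regularized policy \eqref{eq:sampler}. Its temperature may depend on the whole past, including the current state. The condition on $m_t$ says that the mean is a consistent estimate of the optimal action, whether model-based or model-free. Without some such condition, a learner could imitate any sampler by randomizing $m_t$.

\subsection{Main results}

With $\bar X_0=x_0$, define
\[
g=\frac{\nabla V_0}{n_0},\qquad G=\E\int_0^\infty e^{-\rho t}\,\tfrac12(n_0\,gg^\top)(\bar X_t)\,\d t,
\]
\begin{equation}\label{eq:J}
J_*(x,u)=\frac{2\,\Xi(x,u)^{-1}}{n_0(x)},\qquad J_h(x,s)=\int J_*\big(x,u_0(x)+sz\big)\,\nu_h(\d z).
\end{equation}
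The matrix $G$ converts an error in $B$ into regret per episode. The matrix $J_h(x,s)$ is the information about $B$ per unit of regret when the sampler is used at state $x$ and scale $s$. Let $\cJ_*$ be the convex hull of all the $J_*(x,u)$. Let $\cJ_\cS$ be the convex hull of all the $J_h(x,s)$ with $h\in\cS$ and $s\ge0$. Set
\begin{equation}\label{eq:c}
c_*=2\inf_{J\in\cJ_*}\sqrt{\tr(GJ^{-1})},\qquad c_\cS=2\inf_{J\in\cJ_\cS}\sqrt{\tr(GJ^{-1})}.
\end{equation}
Both sets are bounded and consist of positive definite matrices, and $G\ne0$. So both constants lie in $(0,\infty)$. We write $c_h$ for $c_{\{h\}}$.

\begin{theorem}\label{th:formula}
In every model, and for every nonempty finite $\cS\subset\mathcal H$,
\[
\lim_{N\to\infty}\frac{\cR_N(\cS)}{\sqrt N}=c_\cS\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\cR^*_N}{\sqrt N}=c_* .
\]
\end{theorem}

\begin{theorem}\label{th:best}
For every nonempty finite $\cS\subset\mathcal H$,
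\[
\sup_{\mathrm{models}}\ \lim_{N\to\infty}\frac{\cR_N(\cS)}{\cR_N^*}=\frac1{\sqrt{e(\cS)}},
\]
with $1/0=\infty$. The supremum is unchanged if it is restricted to one-dimensional models of either type. In particular:
\begin{enumerate}[(i)]
\item For a single regularizer the supremum is at least $\sqrt2$. It equals $\sqrt2$ if and only if the regularizer is a positive multiple of an inter-ES difference.
\item It is infinite for entropy and for every strictly concave $h$.
\item For the pair $\cS=\{h_\epsilon,h_{1-\epsilon}\}$ of bang--bang regularizers with $0<\epsilon\le1/2$, it equals $(1-\epsilon)^{-1/2}$.
\end{enumerate}
\end{theorem}

By (iii), a learner that may switch between two fixed regularizers can come arbitrarily close to the unrestricted optimum in all models at once. A single regularizer must be ready for a quiet action on either side of the mean, and this costs the factor $\sqrt2$.

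\section{Comparing regularizers through the static problem}\label{sec:4}

We now deduce Theorem \ref{th:best} from Theorem \ref{th:formula}. Here and later we use the fact that a convex set in a finite-dimensional space contains the mean of every integrable random vector taking values in it.

\begin{proposition}\label{prop:upper}
In every model, $c_*\le c_\cS\le c_*/\sqrt{e(\cS)}$.
\end{proposition}
\begin{proof}
By \eqref{eq:J}, $\cJ_\cS\subset\cJ_*$, which gives the first inequality. For the second, assume $e(\cS)>0$ and fix $(x,u)$. If $u\ne u_0(x)$, choose $h\in\cS$ and $z$ with the sign of $u-u_0(x)$ such that $\nu_h(\{z\})\ge e(\cS)$. With $s=(u-u_0(x))/z$, keeping only this atom in \eqref{eq:J} gives
\[
J_h(x,s)\succeq e(\cS)J_*(x,u).
\]
If $u=u_0(x)$, the same holds with $s=0$. By convexity, each $J\in\cJ_*$ has a counterpart $J'\in\cJ_\cS$ with $J'\succeq e(\cS)J$. Then $\tr(GJ'^{-1})\le\tr(GJ^{-1})/e(\cS)$.
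\end{proof}

\begin{example}[One quiet action]\label{ex:quiet}
Let $d=1$, $a_0=0$, $B_0=1$ and $0<\kappa<\frac12\wedge\sqrt\rho$. In case (L) take $\xi=(\kappa,\kappa x,u\mp1)$ and $V_0(x)=x$. In case (P) take $\xi=(\kappa,u\mp1)$ and $V_0(x)=\frac12\sin x$. In both cases $\Xi=\kappa^2\omega^2+(u\mp1)^2$. Define
\[
r=\rho V_0-uV_0'-\tfrac12\Xi V_0''-\tfrac12u^2 .
\]
Then (A1) and (A2) hold with $u_0=0$ and $n_0=1$. The infima in \eqref{eq:c} are found by maximizing $J$, for which $x=0$ is optimal. Hence
\[
\Big(\frac{c_*}{c_h}\Big)^2=\sup_{s\ge0}\int\frac{\kappa^2}{\kappa^2+(sz\mp1)^2}\,\nu_h(\d z).
\]
The integrand is at least $1/2$ where $|sz\mp1|\le\kappa$, and at most $4\kappa^2$ where $|sz\mp1|>1/2$. Together with Lemma \ref{lem:q}(ii), this gives
\begin{equation}\label{eq:two}
\tfrac12q_\pm(\kappa)\le(c_*/c_h)^2\le6q_\pm(\kappa)+4\kappa^2 .
\end{equation}
For Gaussian, uniform and exponential exploration, Lemma \ref{lem:q}(iii) gives $c_h/c_*\asymp\kappa^{-1/2}$.
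\end{example}

\begin{proof}[Proof of Theorem \ref{th:best}]
By Theorem \ref{th:formula}, the limit is $c_\cS/c_*$. Proposition \ref{prop:upper} bounds it by $e(\cS)^{-1/2}$. In Example \ref{ex:quiet} we have $c_\cS=\min_{h\in\cS}c_h$. The integrand there is at most $\kappa$ where $|sz\mp1|>\sqrt\kappa$. So for $\kappa\le1/4$,
\[
(c_*/c_h)^2\le q_\pm(\sqrt\kappa)+\kappa ,
\]
and the right side tends to $e_\pm(h)$ as $\kappa\downarrow0$. Choosing the sign that attains the minimum in the definition of $e(\cS)$ shows that the bound is sharp. Statements (i)--(iii) follow from Proposition \ref{prop:half} and Example \ref{ex:list}, since a strictly concave $h$ has no affine piece.
\end{proof}

\begin{remark}
If the volatility is not controlled, then $J_*$ does not depend on $u$, and $c_h=c_*$ for every $h$. All regularizers, including entropy, are then exactly optimal. This explains why the choice of sampler plays no role in the regret theory for additive noise.
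\end{remark}

\section{Solving the learning problem}\label{sec:5}

This section proves Theorem \ref{th:formula}. We treat both statements together, writing $(\cJ,c)$ for either $(\cJ_\cS,c_\cS)$ or $(\cJ_*,c_*)$. Throughout, $N$ is large, and $K$ denotes constants that do not depend on $N$ or on $\theta\in\Theta_N$.

\subsection{Perturbation estimates}

For $\theta=(a,B)$, let $f=a+Bu_0$ be the drift under the feedback $u_0$. Playing $u_0$ reveals $f$, but says nothing further about $B$.

\begin{lemma}\label{lem:ift}
For $\theta$ near $\theta_0$ in the norm $\|a\|+|B|$, there are $V_\theta\in\mathcal V$, a Lipschitz function $u_\theta$ and a function $n_\theta>0$ with
\begin{equation}\label{eq:gap}
\rho V_\theta-r-\LL^u_\theta V_\theta=\tfrac12n_\theta(u-u_\theta)^2 .
\end{equation}
If $\theta$ and $\theta'$ are within a small distance $\delta$ of $\theta_0$, then $|n_\theta-n_0|\le K\delta$ and
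\begin{equation}\label{eq:sens}
|u_{\theta'}-u_\theta-g^\top(B'-B)|\le K\big(\|f'-f\|+\delta|B'-B|\big)\,\omega .
\end{equation}
\end{lemma}
\begin{proof}
For $\varphi\in\mathcal V$, write $r+\LL_\theta^u\varphi-\rho\varphi=k_0+k_1u-\frac12k_2u^2$, where the $k_i$ are functions of $x$. Near $(V_0,\theta_0)$ the HJB equation reads
\[
F(\varphi,\theta):=k_0+k_1^2/(2k_2)=0 .
\]
In case (L), $k_2$ is constant and $k_1$ is affine, so $F$ is a smooth map into $\mathcal V$. In case (P), it is a smooth map into the Banach algebra $\HH^k$, which embeds in $C^1$. At $(V_0,\theta_0)$, the derivative in $\varphi$ is $\LL_0-\rho$. It is invertible by (A1) in case (L), and by elliptic regularity and the maximum principle in case (P). The implicit function theorem gives $V_\theta$, $n_\theta=k_2$ and $u_\theta=k_1/k_2$ as smooth functions of $\theta$.

Now use the coordinates $(f,B)$. At $(V_0,\theta_0)$, the derivative of $F$ in the direction $(\dot f,\dot B)$ is $\dot f\cdot\nabla V_0$. Hence $\partial_BV_\theta=0$ at $\theta_0$. The only explicit occurrence of $\theta$ in $k_1$ or $k_2$ is the term $B\cdot\nabla\varphi$ of $k_1$. So $\partial_Bu_\theta=g^\top$ at $\theta_0$, and \eqref{eq:sens} follows from the mean value theorem.
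\end{proof}

Let $X^j$ be the state during episode $j$, with time measured from the start of the episode. Let $\bar X^j$ solve the state equation with parameter $\theta_0$ and feedback $u_0$, driven by the same $\p_\theta$-white noise. The stopped processes $\bar X^j_{\cdot\wedge\tau_j}$, together with the $\tau_j$, are i.i.d., and their law does not depend on $\theta$.

\begin{lemma}\label{lem:episode}
For $\theta\in\Theta_N$ and any admissible learner, the following hold.
\begin{enumerate}[(i)]
\item $R(\theta)=\E_\theta\int\frac12n_\theta(u-u_\theta)^2\,\d\mu$.
\item $\E_\theta\int\omega^2\,\d\mu\le K(N+R(\theta))$.
\item For each $t_0>0$,
$\ \E_\theta\sup_{t\le t_0\wedge\tau_j}|X^j_t-\bar X^j_t|^2\le K_{t_0}\,\E_\theta\int[(u-u_0)^2+\delta_N^2\omega^2]\,\d\mu_j$.
\end{enumerate}
The next statement holds without assuming finite second moments in advance.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
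\item Suppose that $\|Q_t-u_0(X_t)\|_{L^2}\le K_1\delta_N\omega(X_t)+K_2$ throughout episode $j$. Then, conditionally on earlier episodes, $\E_\theta\int\omega^2\,\d\mu_j\le K$. If $K_2=0$, then also $\E_\theta\int\frac12n_0gg^\top\d\mu_j=G+O(\delta_N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\varphi\in\mathcal V$, apply It\^o's formula to $\varphi(X^j_t)\id_{\{t<\tau_j\}}$ on $[0,t_0]$. Admissibility gives $\E_\theta\sup_{t\le t_0\wedge\tau_j}\omega(X_t^j)^2<\infty$, so the local martingale has mean zero. Admissibility also gives $\E_\theta[\omega(X^j_{t_0})^2;\,t_0<\tau_j]\to0$ along some sequence $t_0\to\infty$. Therefore
\begin{equation}\label{eq:dynkin}
\E_\theta\int(\rho\varphi-\LL_\theta^u\varphi)\,\d\mu_j=\varphi(x_0).
\end{equation}
Taking $\varphi=V_\theta$ and using \eqref{eq:gap} proves (i). Next, for fixed $\varphi\in\mathcal V$,
\begin{equation}\label{eq:pert}
|(\LL_\theta^u-\LL_0)\varphi|\le K\big(\delta_N\omega^2+\omega|u-u_0|+|u-u_0|^2\big).
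\end{equation}
Take $\varphi=(\rho-\LL_0)^{-1}\omega^2\ge0$. Since $|u_\theta-u_0|\le K\delta_N\omega$, we get
\[
\rho\varphi-\LL^u_\theta\varphi\ \ge\ \tfrac34\omega^2-K(u-u_0)^2\ \ge\ \tfrac12\omega^2-2K(u-u_\theta)^2 .
\]
With \eqref{eq:dynkin} and (i), this proves (ii). Under the hypothesis of (iv), the middle expression integrated over $p$ is at least $\frac12\omega^2-K$. Since $\varphi\ge0$, localization gives the first claim of (iv). For the second claim, apply \eqref{eq:dynkin} and \eqref{eq:pert} to the entries of $(\rho-\LL_0)^{-1}(\frac12n_0gg^\top)$, whose value at $x_0$ is $G$.

Finally, the coefficients of $\bar X^j$ are Lipschitz. At the same state, those of $X^j$ differ from them by at most $K(|u-u_0|+\delta_N\omega)$. So (iii) follows from Doob's and Gronwall's inequalities.
\end{proof}

By (iv), the feedback $u_\theta$ is admissible. By (i), $V_\theta(x_0)$ is therefore the optimal value.

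\subsection{The lower bound}

By a \emph{cosine prior} on a box we mean a product of affine images of the density $\cos^2(\pi t/2)$ on $[-1,1]$. For a factor of half-width $L$, minus the second derivative of the log-density is positive and has mean $\pi^2/L^2$.

\begin{lemma}\label{lem:cr}
Let $(z,y)$, with $z\in\R^d$, have density $\phi\propto e^\ell\varpi$, where $\varpi$ is a cosine prior and $\ell$ is a concave quadratic polynomial. Let $\partial=(\partial_1,\dots,\partial_d)^\top$ consist of derivatives in constant directions with $\partial_iz_j=\id_{\{i=j\}}$. Then
\[
\mathrm{Cov}(z)\succeq(\mathsf I+\mathsf P)^{-1},\qquad\text{where }\ \mathsf I=-\partial\partial^\top\ell,\quad\mathsf P=-\E[\partial\partial^\top\log\varpi].
\]
\end{lemma}
\begin{proof}
Extended by zero, $\phi$ has compact support and a Lipschitz gradient. Put $U=\partial\log\phi$. Integration by parts gives $\E[(z-\E z)U^\top]=-\Id$. Since $\int\partial\partial^\top\phi=0$, we also have $\E[UU^\top]=-\E[\partial\partial^\top\log\phi]=\mathsf I+\mathsf P$. The matrix Cauchy--Schwarz inequality completes the proof.
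\end{proof}

We will apply this to a posterior density with the data held fixed, so the directions may depend on the data. The next lemma shows that a learner cannot improve its information per unit cost by small movements of the mean.

\begin{lemma}\label{lem:shift}
For $h\in\mathcal H$ there is a function $\gamma$, with $\gamma(\eta)\to0$ as $\eta\to0$, that has the following property. If $s\ge0$ and $m,m'$ lie within $\eta\,\omega(x)$ of $u_0(x)$, then $v=m+sZ_h-m'$ satisfies
\[
\int_0^1v^2J_*(x,m+sZ_h)\,\d p\ \preceq\ \|v\|_{L^2}^2\big(J_h(x,s)+\gamma(\eta)\Id\big).
\]
\end{lemma}
\begin{proof}
Assume $v\ne0$. Write $Z=Z_h$, $\bar v=v/\|v\|_{L^2}$ and $\Psi(w)=J_*(x,u_0(x)+w)$. By (A2),
\[
|\Psi|\le K,\qquad |\Psi(w)-\Psi(w')|\le K\min\{1,|w-w'|/\omega(x)\}.
\]
So $J_*(x,m+sZ)$ differs from $\Psi(sZ)$ by at most $K\eta$. It remains to bound $\Delta=\int_0^1(\bar v^2-Z^2)\Psi(sZ)\,\d p$.

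If $s\ge\sqrt\eta\,\omega(x)$, then $|m-m'|\le2\sqrt\eta\,s$. Hence $\|\bar v-Z\|_{L^2}\le4\sqrt\eta$ and $|\Delta|\le8K\sqrt\eta$.

Suppose instead that $s<\sqrt\eta\,\omega(x)$. We have $\int(\bar v^2-Z^2)\,\d p=0$, and $\bar v^2\le1+Z^2$ by the Cauchy--Schwarz inequality. Subtracting $\Psi(0)$ inside the integral gives
\[
|\Delta|\le K\int_0^1(1+Z^2)\min\{1,\sqrt\eta\,|Z|\}\,\d p ,
\]
which tends to zero with $\eta$.
\end{proof}

\begin{proposition}\label{prop:lower}
The minimax regret in Theorem \ref{th:formula} is at least $(c-o(1))\sqrt N$.
\end{proposition}
\begin{proof}
It suffices to consider learners with $\sup_{\Theta_N}R\le K\sqrt N$. Fix $M>0$; the terms $O(\cdot)$ and $o(\cdot)$ below may depend on $M$. Put $\epsilon=N^{-1/4}$. For $z\in[-M,M]^d$ and $y\in[-M^2,M^2]^{d\times d}$, define $\theta$ by
\begin{equation}\label{eq:sub}
b_\theta(x,u)=b_{\theta_0}(x,u)+\epsilon z\,\big(u-u_0(x)\big)+\epsilon^2y\,g(x).
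\end{equation}
The functions $u_0$ and $g$ are affine in case (L), and smooth and periodic in case (P). So these parameters lie in $\Theta_N$ for large $N$. Give $(z,y)$ the cosine prior $\varpi$, and let $\E$ denote expectation over both the parameter and the data.

\emph{Step 1: splitting the regret.} In \eqref{eq:sub}, $f$ moves by $O(\epsilon^2)$ and $B$ moves by $\epsilon z$. By Lemma \ref{lem:ift},
\[
u_\theta=u_0+\epsilon g^\top z+O(\epsilon^2\omega),\qquad n_\theta=n_0+O(\epsilon).
\]
By Lemma \ref{lem:episode}(ii), $\E\int\epsilon^4\omega^2\,\d\mu=O(1)$. Lemma \ref{lem:episode}(i) and the triangle inequality in $L^2$ now give
\[
\frac{\E R(\theta)}{\sqrt N}=\epsilon^2\,\E\int\tfrac12n_0\,(u-u_0-\epsilon g^\top z)^2\,\d\mu+o(1).
\]
Let $\hat z$ and $\Gamma$ be the mean and covariance of $z$ given $\mathcal F_T$, and put $v=u-u_0(x)-\epsilon g(x)^\top\hat z$. Since $\mu$ is $\mathcal F_T$-measurable, conditioning yields
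\begin{equation}\label{eq:split}
\frac{\E R(\theta)}{\sqrt N}=\E\big[\mathsf C+\tr(\hat G\,\Gamma)\big]+o(1),
\end{equation}
where
\[
\mathsf C=\epsilon^2\int\tfrac12n_0v^2\,\d\mu,\qquad \hat G=\frac1N\int\tfrac12n_0gg^\top\d\mu .
\]
In particular, $\E\,\mathsf C=O(1)$.

\emph{Step 2: replacing $\hat G$ by $G$.} Define $\hat G_{t_0}\preceq\hat G$ by counting only the first $t_0$ time units of each episode. Define $G_{t_0}$ by restricting the integral in $G$ to $[0,t_0]$. The right sides in Lemma \ref{lem:episode}(iii) sum over $j$ to $O(\sqrt N+\delta_N^2N)=o(N)$. Since $\sqrt{n_0}\,g$ is Lipschitz, replacing $X^j$ by $\bar X^j$ changes $\hat G_{t_0}$ by $o(1)$ in $L^1$. The law of large numbers then gives $\E|\hat G_{t_0}-G_{t_0}|\to0$. As $\tr\Gamma\le dM^2$ and $G_{t_0}\to G$ when $t_0\to\infty$,
\begin{equation}\label{eq:GG}
\E\tr(\hat G\,\Gamma)\ge\E\tr(G\,\Gamma)-o(1).
\end{equation}

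\emph{Step 3: bounding $\Gamma$ from below.} By \eqref{eq:lik}, the log-likelihood is a concave quadratic polynomial in $(z,y)$. Apply Lemma \ref{lem:cr} to the posterior, with
\[
\partial_i=\frac{\partial}{\partial z_i}-\sum_j\hat z_j\frac{\partial}{\partial y_{ij}} .
\]
By \eqref{eq:sub}, $\partial_ib_\theta$ is $\epsilon v$ times the $i$-th unit vector. Hence $\Gamma\succeq(\mathsf I+\mathsf P)^{-1}$, where
\[
\mathsf I=\epsilon^2\int v^2\,\Xi^{-1}\,\d\mu=\epsilon^2\int\tfrac12n_0v^2J_*(x,u)\,\d\mu .
\]
Since $|\hat z_j|\le M$, averaging over the data gives
\[
\E\tr\mathsf P\le\frac{d\pi^2}{M^2}+\frac{d^2M^2\pi^2}{M^4}=\frac{\pi^2d(d+1)}{M^2}.
\]

\emph{Step 4: comparing information with cost.} For any learner, the formula for $\mathsf I$ shows that $\mathsf I=\mathsf CJ$ for some $J\in\cJ_*$. For an $\cS$-learner, apply Lemma \ref{lem:shift} at each time, with $\eta=\eta_N$ and $m'=u_0+\epsilon g^\top\hat z$. In either case there are deterministic $\gamma_N\to0$ such that, for each realization of the data,
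\[
\mathsf I\preceq\mathsf C\,(J+\gamma_N\Id)\quad\text{for some }J\in\cJ .
\]
Fix $J_0\in\cJ$ and $K_0$ with $K_0J_0\succeq\Id$, and put $\mathsf E=K_0(\gamma_N\mathsf C+\tr\mathsf P)>0$. By convexity,
\[
\mathsf I+\mathsf P\preceq\mathsf CJ+\mathsf EJ_0=(\mathsf C+\mathsf E)J'\quad\text{for some }J'\in\cJ .
\]
Therefore
\[
\mathsf C+\mathsf E+\tr(G\,\Gamma)\ \ge\ \mathsf C+\mathsf E+\frac{\tr(GJ'^{-1})}{\mathsf C+\mathsf E}\ \ge\ 2\sqrt{\tr(GJ'^{-1})}\ \ge\ c .
\]
Taking expectations and using \eqref{eq:split} and \eqref{eq:GG}, we obtain
\[
\liminf_{N\to\infty}\frac{\E R(\theta)}{\sqrt N}\ge c-\frac{K_0\pi^2d(d+1)}{M^2}.
\]
The worst-case regret is at least $\E R(\theta)$, and $K_0$ does not depend on $M$. Let $M\to\infty$.
\end{proof}

\subsection{The upper bound}

We first show that the function $f$ can be learned without exploring.

\begin{lemma}\label{lem:est}
From $N_1$ episodes with the feedback $u_0$, one can construct an estimator $\hat f$ with values in $\mathcal D=\{a+Bu_0:(a,B)\in\Theta_N\}$ such that $\E_\theta\|\hat f-f\|^2\le KN_1^{-7/9}$ for all $\theta\in\Theta_N$.
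\end{lemma}
\begin{proof}
Let $\hat\sigma$ be the average occupation measure of the state in these episodes, and let $\sigma=\E_\theta\hat\sigma$. In case (L), let $\psi(x)=\chi(x)(1,x)$, where $\chi\ge0$ is a nonzero smooth bump function. In case (P), let $\psi(x)\in\HH^{-k}$ be the Dirac mass at $x$. In both cases $\psi$ is a bounded map into a Hilbert space, and $\xi(x,u_0(x))$ is bounded where $\psi\neq0$. Let $\hat f$ minimize the norm of
\[
\frac1{N_1}\sum_{j\le N_1}\int_0^{\tau_j}\psi(X^j_t)\otimes\big(\d X^j_t-f'(X^j_t)\,\d t\big)
\]
over $f'$ in the set $\mathcal D$, which is compact for $\|\cdot\|$. At $f'=f$ this is an average of martingale terms, with mean square $O(1/N_1)$. Hence $w=\hat f-f$ satisfies $\E_\theta|\int\psi\otimes w\,\d\hat\sigma|^2\le K/N_1$.

The same bound holds with $\sigma$ in place of $\hat\sigma$. In case (L) this is because $w$ ranges over a bounded finite-dimensional set. In case (P) it follows from
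\[
\|w(\hat\sigma-\sigma)\|_{-k}\le K\|w\|_k\|\hat\sigma-\sigma\|_{-k},\qquad \E_\theta\|\hat\sigma-\sigma\|_{-k}^2\le K/N_1 .
\]

In case (L), the matrix $\int\chi(x)(1,x)(1,x)^\top\d\sigma$ is positive definite at $\theta_0$ by ellipticity, and uniformly so on $\Theta_N$ by Lemma \ref{lem:episode}(iii). Thus $\E_\theta\|w\|^2\le K/N_1$.

In case (P), the diffusion matrix is fixed, smooth and uniformly elliptic, and the drift is uniformly bounded. The transition density therefore has a uniform Gaussian lower bound \citep{Aro}. So $\sigma$ dominates a fixed positive multiple of Lebesgue measure on the torus. By duality and interpolation,
\[
\|w\|_0^2\le K\int|w|^2\,\d\sigma\le K\|w\|_k\|w\sigma\|_{-k},\qquad\|w\|_k\le K\|w\|_0^{7/8}\|w\|_{8k}^{1/8}\le K\|w\|_0^{7/8}.
\]
Hence $\|w\|_k\le K\|w\sigma\|_{-k}^{7/9}$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:ach}
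The minimax regret in Theorem \ref{th:formula} is at most $(c+o(1))\sqrt N$.
\end{proposition}
\begin{proof}
Take a finite convex combination $J=\sum_i\alpha_iJ_i\in\cJ$ of matrices from \eqref{eq:J}. For $J_i=J_{h_i}(x_i,s_i)$, put $v_i=s_iZ_{h_i}$. For $J_i=J_*(x_i,u_i)$, let $v_i$ be the constant $u_i-u_0(x_i)$. By continuity, the infima in \eqref{eq:c} are unchanged if we require $v_i\ne0$. Put $L=\sqrt{\tr(GJ^{-1})}$, and define $w_i$ by $\frac12n_0(x_i)\|v_i\|_{L^2}^2\,w_i=L\alpha_i$. Then
\begin{equation}\label{eq:design}
\sum_iw_i\,\tfrac12n_0(x_i)\|v_i\|_{L^2}^2=L,\qquad\sum_iw_i\int_0^1v_i^2\,\Xi(x_i,u_0(x_i)+v_i)^{-1}\,\d p=LJ .
\end{equation}
It suffices to attain regret $(2L+o_\varrho(1)+o(1))\sqrt N$ for each small $\varrho>0$. Here $o_\varrho(1)$ denotes terms with a deterministic bound that is independent of $N$ and $\theta$ and vanishes as $\varrho\downarrow0$.

The learner has three phases. Regret accumulates at a nonnegative rate, so in bounding it we may let the second phase finish even if it runs past episode $N$.

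\emph{Phase 1.} Play $u_0$ for $N_1=\lceil N^{2/3}\rceil$ episodes and compute $\hat f$. By Lemma \ref{lem:episode}(iv), the regret is $O(N_1\delta_N^2)=O(N^{5/12})$. By Lemma \ref{lem:est},
\begin{equation}\label{eq:f}
\E_\theta\|\hat f-f\|^2=O(N^{-14/27})=o(N^{-1/2}).
\end{equation}

\emph{Phase 2.} Treat the indices $i$ in turn, each with a time budget $w_i\sqrt N$. In each episode play $u_0$, with one exception. If the episode is still running at time $1$ and $|X_1-x_i|<\varrho$, start a \emph{probe} with $Q_t=u_0(X_t)+v_i$. The probe stops when $|X_t-x_i|=2\varrho$, the episode ends, or the budget is used up.

By ellipticity, $\bar X_1$ has full support. With Lemma \ref{lem:episode}(iii), this shows that a probe starts in each episode with probability bounded below. The coefficients of $X$ are bounded during a probe. So, with probability at least $1/2$, the probe lasts a fixed positive time or exhausts the budget. The phase therefore takes $O(\sqrt N)$ episodes on average, and the regret outside probes is $O(\delta_N^2\sqrt N)$. By \eqref{eq:design}, the regret during probes is $(L+o_\varrho(1)+o(1))\sqrt N$.

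In the following formulas, the integrals are over $p$ and the probing times for index $i$, and $\Xi$ is evaluated at $(X_t,Q_t(p))$. Define
\[
I_N=\frac1{\sqrt N}\sum_i\iint v_i^2\,\Xi^{-1}\,\d t\,\d p,\qquad
\tilde B=\frac{I_N^{-1}}{\sqrt N}\sum_i\iint v_i\,\Xi^{-1}\big[Y(\d t,\d p)-\hat f(X_t)\,\d t\,\d p\big].
\]
By \eqref{eq:design} and dominated convergence, $I_N=LJ+o_\varrho(1)$. The drift of $Y$ during a probe is $f+Bv_i$, so
\[
\tilde B-B=N^{-1/2}I_N^{-1}\mathsf M+O(\|\hat f-f\|),\qquad\mathsf M=\sum_i\iint v_i\,\Xi^{-1}\xi\,\d W .
\]
The martingale $\mathsf M$ has total quadratic variation $\sqrt NI_N$.

Let $\hat B=\tilde B$ if $|\tilde B-B_0|\le2\delta_N$, and $\hat B=B_0$ otherwise. This truncation adds at most $\delta_N^2\,\p_\theta(|\tilde B-B|>\delta_N)\,\Id$ to the mean square error matrix. By the exponential martingale inequality, Markov's inequality and \eqref{eq:f},
\[
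\delta_N^2\,\p_\theta(|\tilde B-B|>\delta_N)\le Ke^{-N^{1/4}/K}+K\,\E_\theta\|\hat f-f\|^2=o(N^{-1/2}).
\]
Thus $\beta=\hat B-B$ satisfies
\begin{equation}\label{eq:beta}
\sqrt N\,\E_\theta[\beta\beta^\top]\preceq(LJ)^{-1}+(o_\varrho(1)+o(1))\Id .
\end{equation}

\emph{Phase 3.} Play $u_{\hat\theta}$, where $\hat\theta=(\hat f-\hat Bu_0,\hat B)$ is within $K\delta_N$ of $\theta_0$. By \eqref{eq:sens},
\[
|u_{\hat\theta}-u_\theta-g^\top\beta|\le K(\|\hat f-f\|+\delta_N|\beta|)\,\omega .
\]
Apply Lemma \ref{lem:episode}(iv) conditionally on $\hat\theta$, and then use \eqref{eq:f} and \eqref{eq:beta}. The regret of this phase is at most
\[
N\,\E_\theta[\beta^\top G\beta]+o(\sqrt N)\le\Big(\frac{\tr(GJ^{-1})}L+o_\varrho(1)+o(1)\Big)\sqrt N=(L+o_\varrho(1)+o(1))\sqrt N .
\]
Adding the three phases gives the required bound.

It remains to check that this learner is allowed. It uses finitely many Lipschitz feedbacks per episode, switched at stopping times. The closed-loop system therefore has a unique nonexplosive solution for each $\theta$, and the usual localization argument shows that \eqref{eq:lik} defines its law. Lemma \ref{lem:episode}(iv) gives the moment condition. When $\cJ=\cJ_\cS$, the learner has the form in Definition \ref{def:learner}, with $s_t=0$ outside probes and $|m_t-u_0|\le K\delta_N\omega\le\eta_N\omega$.
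\end{proof}

Propositions \ref{prop:lower} and \ref{prop:ach} prove Theorem \ref{th:formula}.

\section{Regret rates when the volatility can vanish}\label{sec:6}

In Example \ref{ex:quiet}, the loss from a sampler with a density grows without bound as the quiet action becomes noiseless. We now show that a noiseless action can separate the rates. Such an action is natural in finance, where it corresponds to holding no risky asset. Consider
\[
\d X_t=(a+Bu_t)\,\d t+u_t\,\d W_t,\qquad r(x,u)=\rho x-\tfrac12u^2,\qquad(a,B)\in\Theta=[-1,1]\times[1,2].
\]
The value function is $x$ plus a constant, and regret accumulates at the rate $\frac12(u-B)^2$. No localization is needed here.

With a noiseless action, sampling infinitely fast could reveal $a$ instantly. We therefore draw one action per unit of time and hold it. The increments of the state are sufficient statistics, so over $N$ periods the problem is
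\[
Y_j=a+Bu_j+u_j\zeta_j,\qquad R=\frac12\,\E\sum_{j=1}^N(u_j-B)^2,
\]
with independent standard normal $\zeta_j$. An \emph{$h$-learner} plays $u_j=m_j+s_jZ_j$, where $Z_j$ is a fresh copy of $Z_h$. The scale $s_j\ge0$ and the mean $m_j\in[1,2]$ are arbitrary, possibly randomized, functions of the past. The constraint on $m_j$ says that it is the optimal action of some model in $\Theta$. Let $\cR_N(h)$ be the minimax regret of $h$-learners over $\Theta$, and put
\[
\kappa_N=\inf\{\kappa\in(0,1/2]:N\kappa^2q_-(\kappa)\ge1\}.
\]

\begin{theorem}\label{th:rate}
Suppose that $Z_h$ is bounded below, or that it has a density as in Lemma \ref{lem:q}(iii). Then, as $N\to\infty$,
\[
\cR_N(h)\asymp\log N+N\kappa_N^2 .
\]
The minimax regret over all learners is of order $\log N$. In particular:
\begin{enumerate}[(i)]
\item inter-ES, bang--bang and $\epsilon$-greedy regularizers have regret of order $\log N$;
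\item entropy, the Gini mean difference and the cumulative residual entropy have regret of order $N^{1/3}$;
\item every exponent in $(0,1/3)$ occurs for some $h\in\mathcal H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\kappa=\kappa_N$ and $q=q_-(\kappa_N)$. We have $N^{-1/2}\le\kappa\to0$. Comparing with $2\kappa$ and $\kappa/2$ in Lemma \ref{lem:q}(i) gives $N\kappa^2q\asymp1$. The same lemma gives $q\ge\kappa/K$.

\emph{Upper bound.} There is $s\ge1/K$ with $\nu_h\{|sz+1|\le\kappa\}\ge q/K$. If $Z_h$ is bounded below, this holds because the set has mass zero for small $s$. In the density case, cover a fixed compact subset of $(-\infty,0)$ of positive mass by $O(1/\kappa)$ such sets, and use $q\asymp\kappa$.

Play $u_j=1+sZ_j$ until the first time that $|u_j|\le\kappa$. On that event $s^2Z_j^2\le9/4$, so each trial succeeds with probability at least $s^2q/K$. Each trial has expected regret at most $(1+s^2)/2$. By Wald's identity, the trials cost at most $K/q$ in total.

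Let $(u_*,Y_*,\zeta_*)$ belong to the successful trial. From then on take $s_j=0$, so that
\[
\frac{Y_j-Y_*}{m_j-u_*}=B+\frac{m_j\zeta_j}{m_j-u_*}-\frac{u_*\zeta_*}{m_j-u_*},\qquad m_j-u_*\ge\frac12 .
\]
The middle terms are martingale differences with bounded variance. So the average of the first $i$ of these ratios has mean square error at most $K(1/i+\kappa^2)$. Start from $m=1$, and use the projection of this average on $[1,2]$ as the next action. The total regret is at most $K(1/q+\log N+N\kappa^2)$, as required.

\emph{Lower bound for all learners.} Fix $a=0$, give $B$ the cosine prior, and reveal $B+\zeta_j$ after period $j$. This determines $Y_j$. Lemma \ref{lem:cr} and Jensen's inequality give $\E(u_j-B)^2\ge1/(j+K)$. Summing over $j$ gives a lower bound of order $\log N$. If $e_-(h)>0$, then $N\kappa^2$ is bounded and this bound suffices.

\emph{Lower bound when $e_-(h)=0$.} Now $u_j\ne0$ almost surely. Give $(a,B)$ the cosine prior, and let $R$ be the Bayes regret. Let $\hat B$ and $\Gamma$ be the posterior mean and variance of $B$ after period $N$. As in \eqref{eq:split},
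\[
2R=\E\Big[\sum_j(u_j-\hat B)^2+N\Gamma\Big].
\]
Apply Lemma \ref{lem:cr} with $\partial=\partial_B-\hat B\partial_a$. It gives $\Gamma\ge(\mathsf I+\mathsf P)^{-1}$, where $\E\mathsf P\le K$ and
\[
\mathsf I=\sum_j\frac{(u_j-\hat B)^2}{u_j^2}\le4\sum_j(u_j-\hat B)^2+\frac{7\,\mathsf S}{\kappa^2},\qquad\mathsf S=\sum_j\frac{\kappa^2}{u_j^2}\id_{\{|u_j|\le1/2\}} .
\]
Put $t_j=s_j/m_j\le s_j$. Then $|u_j|\ge|1+t_jZ_j|$, and $4t_j^2Z_j^2\ge1$ whenever $|u_j|\le1/2$. By Lemma \ref{lem:q}(ii), the $j$-th term of $\mathsf S$, truncated at $1$, has conditional mean at most $24s_j^2q$ given the past. Also $\E\sum_js_j^2\le2R$. Hence
\[
\p(\mathsf S\ge1)\le\E[\mathsf S\wedge1]\le48\,qR .
\]
If $R\ge1/(192q)$, we are done, because $1/q\asymp N\kappa^2$. Otherwise, the events $\mathsf S<1$, $\sum_j(u_j-\hat B)^2\le8R$ and $\mathsf P\le4K$ each have probability at least $3/4$. On their intersection,
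\[
\mathsf I+\mathsf P\le32R+7\kappa^{-2}+4K\le K'\kappa^{-2},
\]
since $R\le1/q\le K/\kappa$. Therefore $2R\ge N\,\E\Gamma\ge N\kappa^2/(4K')$.

\emph{The special cases.} In (i) we have $e_-(h)>0$, so $N\kappa_N^2=O(1)$. This also gives the upper bound $\log N$ over all learners. In (ii), $q_-(\kappa)\asymp\kappa$, so $\kappa_N\asymp N^{-1/3}$. For (iii), let the law of $Z_h$ be the standardized uniform measure on a self-similar Cantor set of dimension $\alpha\in(0,1)$. Then $q_-(\kappa)\asymp\kappa^\alpha$, and $N\kappa_N^2\asymp N^{\alpha/(2+\alpha)}$.
\end{proof}

\section{Conclusion}\label{sec:7}

Regret gives a sharp ranking of the regularizers of \citet{HWZ}. When the action does not affect the volatility, they are all optimal. When it does, the worst-case efficiency of $\Phi_h$ is determined by the affine pieces of $h$. The inter-ES differences are then the only best choices, while entropy can lose an arbitrarily large factor, or a power of the horizon if some action is noiseless.

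Theorems \ref{th:formula} and \ref{th:best} are local and asymptotic. They assume that the reward, the volatility and the number of episodes are known. The learners that attain the constants are model-based, and their temperature depends on the state. It is open whether a model-free algorithm with an inter-ES regularizer can attain $c_h$, and how the ranking changes if the temperature may depend only on time. For multi-dimensional actions, the same regret ratio offers a criterion for choosing among the extensions of $\Phi_h$ suggested by \citet{HWZ}.

\begin{thebibliography}{99}\small

\bibitem[Aronson(1968)]{Aro} Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Annali della Scuola Normale Superiore di Pisa}, 22, 607--694.

\bibitem[arXiv:2612.11287(2026)]{IET} arXiv:2612.11287 (2026). Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps. Preprint.

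\bibitem[Bellini et al.(2022)]{BFWW} Bellini, F., Fadina, T., Wang, R. and Wei, Y. (2022). Parametric measures of variability induced by risk measures. \emph{Insurance: Mathematics and Economics}, 106, 270--284.

\bibitem[Bender and Thuan(2024)]{BT} Bender, C. and Thuan, N. T. (2024). Continuous time reinforcement learning: A random measure approach. Preprint.

\bibitem[Cesa-Bianchi et al.(2017)]{CGLN} Cesa-Bianchi, N., Gentile, C., Lugosi, G. and Neu, G. (2017). Boltzmann exploration done right. \emph{Advances in Neural Information Processing Systems}, 30.

\bibitem[Colin et al.(2022)]{CHB} Colin, K., Hjalmarsson, H. and Bombois, X. (2022). Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949.

\bibitem[El Karoui and M\'el\'eard(1990)]{EM} El Karoui, N. and M\'el\'eard, S. (1990). Martingale measures and stochastic calculus. \emph{Probability Theory and Related Fields}, 84, 83--101.

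\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.

\bibitem[Guo et al.(2023)]{GHW} Guo, J., Han, X. and Wang, H. (2023). Exploratory mean-variance portfolio selection with Choquet regularizers. arXiv:2307.03026.

\bibitem[Han et al.(2022)]{HWZ} Han, X., Wang, R. and Zhou, X. Y. (2022). Choquet regularization for reinforcement learning. arXiv:2208.08497.

\bibitem[Huang et al.(2025)]{HJZ} Huang, Y., Jia, Y. and Zhou, X. Y. (2025). Sublinear regret for a class of continuous-time linear--quadratic reinforcement learning problems. \emph{SIAM Journal on Control and Optimization}; arXiv:2407.17226.

\bibitem[Jia(2026)]{Jia} Jia, C. (2026). Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154.

\bibitem[Kirschner and Krause(2018)]{KK} Kirschner, J. and Krause, A. (2018). Information directed sampling and bandits with heteroscedastic noise. \emph{Conference on Learning Theory}.

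\bibitem[Pukelsheim(2006)]{Puk} Pukelsheim, F. (2006). \emph{Optimal Design of Experiments}. SIAM.

\bibitem[Simchowitz and Foster(2020)]{SF} Simchowitz, M. and Foster, D. (2020). Naive exploration is optimal for online LQR. \emph{International Conference on Machine Learning}, 8937--8948.

\bibitem[Szpruch et al.(2024)]{STZ} Szpruch, L., Treetanthiploet, T. and Zhang, Y. (2024). Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. \emph{SIAM Journal on Control and Optimization}, 62, 135--166.

\bibitem[Wang and Janson(2021)]{WJ} Wang, F. and Janson, L. (2021). Exact asymptotics for linear quadratic adaptive control. \emph{Journal of Machine Learning Research}, 22(265), 1--112.

\bibitem[Wang et al.(2020)]{WZZ} Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198), 1--34.

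\bibitem[Wang et al.(2024)]{WPCH} Wang, Y., Pasquini, M., Colin, K. and Hjalmarsson, H. (2024). Regret minimization in scalar, static, non-linear optimization problems. \emph{IEEE Conference on Decision and Control}, 8251--8257.

\bibitem[Ziemann and Sandberg(2025)]{ZS} Ziemann, I. and Sandberg, H. (2025). Regret lower bounds for learning linear quadratic Gaussian systems. \emph{IEEE Transactions on Automatic Control}, 70, 159--173.

\end{thebibliography}
\end{document}
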